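\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\prob}{\stackrel{P}{\longrightarrow}}
\newcommand{\one}{{\bf 1}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbz}{{\mathbb Z}}
\newcommand{\vep}{\varepsilon}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\cH}{{\mathcal H}}
\DeclareMathOperator{\tr}{tr}
\def\Cov{{\rm Cov}}
\def\Var{{\rm Var}}
\def\E{{\rm E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{fact}{Fact}
\numberwithin{equation}{section}

\begin{document}
\title[Long range dependent Gaussian matrices]{A critical exponent for the largest eigenvalue of long range dependent Gaussian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{Primary 60B20. Secondary 60G15, 45G05.}
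\keywords{Gaussian process, long range dependence, random matrices, largest eigenvalue, Tracy--Widom law}

\begin{abstract}
This article studies the largest eigenvalue of $N\times N$ symmetric matrices obtained from a stationary Gaussian field with non-summable correlations. The symmetrized spectral density is assumed to be even in each variable, bounded away from zero, and equal to $(x^2+y^2)^{\gamma/2-1}$ up to a remainder with H\"older gradient, where $1<\gamma<2$. A transition occurs at $\gamma_c\approx1.308$, the root of an equation in Gamma functions. For $\gamma>\gamma_c$, the largest eigenvalue of the centered matrix obeys the Tracy--Widom law. For $\gamma<\gamma_c$ there is a second phase, which contains the density with zero remainder. There the scale $N^{-2/3}$ is replaced by $N^{-\nu}$, with an explicit $\nu=\nu(\gamma)<1/2$. The limit law depends only on $\gamma$, up to scale, and its right tail is heavier than any exponential. In this phase a common positive mean of the entries is detected by the largest eigenvalue once it is much larger than $N^{-\gamma/2}$, and no statistic detects a mean of smaller order.
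\end{abstract}
\maketitle

\section{Introduction}
The largest eigenvalue of a real Wigner matrix with light tailed entries, divided by $\sqrt N$, fluctuates on the scale $N^{-2/3}$ and converges, after centering and scaling, to the Tracy--Widom law $TW_1$. A basic question is how much dependence between the entries this statement tolerates. When the entries come from a stationary Gaussian field, the limiting spectral distribution is known even under long range dependence (\cite{BMP,CHS}). Edge universality is known for short range dependence. It was proved in \cite{AC} for a class of Gaussian matrices whose correlations decay like the distance to the power $-\gamma$ with $\gamma>2$, and in \cite{AEKS} for general entries with faster decay, assuming that the solution of the associated Dyson equation is bounded near the edge. The exponent $2$ is the threshold for summability of the correlations, and it has been regarded as the natural limit for such results; see the introduction of \cite{BanMP}, where the first order behavior is found for uniformly small correlations. For slower decay, \cite{SM} describes the limiting density of a closely related model and finds that its support is bounded exactly when $\gamma>1$. Numerical results on the edge of a model with correlated rows are in \cite{HK}.

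The starting point of this article is the following extension of the F\"uredi--Koml\'os theorem \cite{FK}, due to Chakrabarty, Hazra and Podder \cite{CHP}. If $A_N$ is the symmetrization of a stationary Gaussian field with a fixed mean $\theta>0$ and an absolutely summable covariance kernel with non-zero sum, then
\begin{equation}\label{eq.CHP}
\lambda_1(A_N)-2N\theta\quad\text{converges to a normal distribution.}
\end{equation}
That note is guided by the expectation that the largest eigenvalue of the centered matrix stays at the edge of the limiting spectrum, and it ends by suggesting that summability can be relaxed. The aim here is to find what happens at the edge without summability, and how small a mean can pull an eigenvalue away from it.

We treat fields with an isotropic power singularity in the spectral density, corresponding to a decay exponent $1<\gamma<2$. The critical exponent turns out to be neither $2$ nor $1$. It is the root $\gamma_c\approx1.308$ of
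\begin{equation}\label{eq.crit}
(\gamma-1)\,\Gamma\Big(\frac{2-\gamma}4\Big)^2=4\,\Gamma\Big(\frac{3-\gamma}4\Big)\Gamma\Big(\frac{5-\gamma}4\Big)\,.
\end{equation}
Above $\gamma_c$ the Tracy--Widom law holds for every field in the class. Below $\gamma_c$ it fails for the pure power density, and we prove convergence to a different law on a scale whose exponent varies continuously with $\gamma$. Adding enough white noise restores the Tracy--Widom law.

The transition comes from the Dyson equation of the model, a quadratic vector equation in the sense of \cite{AEK} with an unbounded kernel. It has an approximately scale invariant singular solution, which can occur at the edge only if it is stable, and stability is a Hardy type inequality. This mechanism is borrowed from the theory of extremal solutions of semilinear elliptic equations (\cite{JL,BV}), and $\gamma_c$ is an analogue of the Joseph--Lundgren exponent. Unbounded solutions of Dyson equations and non-Tracy--Widom edges are known in other models (\cite{AEK,LS16}); the limit in \cite{LS16} is a Weibull law inherited from a random potential. On the probabilistic side, we follow the resolvent along a Brownian interpolation, as in \cite{vSW}, together with traces of products of resolvents, as in \cite{CES,YY}. Here three such quantities close into one inequality without any logarithmic loss, which gives the exact scale. The Tracy--Widom law itself is imported from the known result for the deformed Gaussian orthogonal ensemble (\cite{LS15,AEKS}).

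\medskip\noindent
{\bf Outline:} Section \ref{sec:setup} describes the model and its two phases, and states Theorems \ref{t1}--\ref{t3}. Their proofs are in Section \ref{sec:proof}.

\section{The set-up}\label{sec:setup}
Let $(X_{ij}:i,j\in\bbz)$ be a centered stationary Gaussian field whose spectral density is even in each variable, so that
\[
R(i,j)=\Cov(X_{00},X_{ij})=\int_0^1\!\!\int_0^1\cos(\pi ix)\cos(\pi jy)f(x,y)\,dx\,dy\,.
\]
For $\theta_N\ge0$, define the $N\times N$ matrices
\[
W_N(i,j)=X_{ij}+X_{ji}\,,\qquad A_N=W_N+2\theta_N\one\one^\top\,,
\]
where $\one$ is the vector of ones. With a fixed $\theta_N=\theta$, this is the matrix in \eqref{eq.CHP}. Largest eigenvalues are denoted by $\lambda_1(\cdot)$. The law of $W_N$ depends only on the kernel $s(x,y)=f(x,y)+f(y,x)$.

\medskip\noindent\textbf{Assumption.} For some $1<\gamma<2$,
\begin{equation}\label{setup.eq1}
s=k+r\,,\qquad k(x,y)=(x^2+y^2)^{\gamma/2-1}\,,
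\end{equation}
where $r$ has a H\"older continuous gradient on $[0,1]^2$, and $\inf s>0$.
\medskip

Throughout, $a=(\gamma-1)/2\in(0,1/2)$. Define
\[
\Psi(\mu)=\frac{a\,\Gamma\big(\frac{\mu-a}2\big)\Gamma\big(\frac{1-\mu-a}2\big)}{2\,\Gamma\big(\frac{1-a}2\big)\Gamma\big(1-\frac a2\big)}\,,\qquad a<\mu<1-a\,.
\]
By Lemma \ref{l1} below, $\Psi(1/2)$ is strictly increasing in $\gamma$ and equals $1$ at a unique point $\gamma_c$; this is equation \eqref{eq.crit}. For $\gamma<\gamma_c$ there is a unique $\nu$ such that
\[
\Psi(\nu)=1\,,\qquad\gamma-1<\nu<\tfrac12\,.
\]
For example, $\nu\approx0.226$ when $\gamma=1.2$.

Let $S$ be the integral operator on $[0,1]$ with kernel $s$. The Dyson equation of the model is
\begin{equation}\label{setup.eq2}
u+S(1/u)=\lambda\,.
\end{equation}
As in Lehner's formula \cite{Lehner}, define the edge by
\[
\lambda_*=\inf\{\lambda:u+S(1/u)\le\lambda\text{ for some continuous }u>0\text{ on }[0,1]\}\,.
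\]
By Lemma \ref{l2}, for $\lambda>\lambda_*$ equation \eqref{setup.eq2} has a largest positive continuous solution $u_\lambda$, which decreases to a continuous solution $u_*$ as $\lambda\downarrow\lambda_*$. Let $F$ be the operator on $L^2[0,1]$ with kernel $s(x,y)/(u_*(x)u_*(y))$. Its norm is at most $1$. Call $s$
\begin{itemize}
\item \emph{regular} if $u_*(0)>0$,
\item \emph{anomalous} if $u_*(0)=0$ and $\|F\|<1$.
\end{itemize}

The following are the main results. All three are under the stated assumption.

\begin{theorem}\label{t1}
\begin{enumerate}[(a)]
\item If $\gamma>\gamma_c$, then $s$ is regular. If $s$ is anomalous, then $\gamma<\gamma_c$.
\item If $\gamma<\gamma_c$, then the pure power kernel $s=k$ is anomalous.
\item If $\gamma<\gamma_c$, then for every $s$ there exists $t_c\in[0,\infty)$ such that $s+t$ is anomalous for $0\le t<t_c$ and regular for $t>t_c$.
\end{enumerate}
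\end{theorem}

\begin{theorem}\label{t2}
\begin{enumerate}[(a)]
\item If $s$ is regular, then for some $\sigma=\sigma(s)>0$,
\[
N^{2/3}\big(N^{-1/2}\lambda_1(W_N)-\lambda_*\big)\Rightarrow\sigma\,TW_1\,,\quad N\to\infty\,.
\]
\item If $s$ is anomalous, then for some $\sigma=\sigma(s)>0$,
\[
N^{\nu}\big(N^{-1/2}\lambda_1(W_N)-\lambda_*\big)\Rightarrow\sigma\,\Xi_\gamma\,,\quad N\to\infty\,,
\]
where $\Xi_\gamma$ is a real random variable whose law depends only on $\gamma$. For some $C<\infty$,
\begin{equation}\label{t2.eq1}
P(\Xi_\gamma\ge\zeta)\ge\exp\big(-C\zeta^{(\gamma-1)/\nu}\big)\,,\qquad\zeta\ge1\,.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{t3}
Put $\vartheta_N=2\theta_N\sqrt N$.
\begin{enumerate}[(a)]
\item If $s$ is regular and $\vartheta_N\to\vartheta\in[0,\infty)$, then
\[
N^{-1/2}\lambda_1(A_N)\prob\inf\{\lambda>\lambda_*:u_\lambda(0)>\vartheta\}\,.
\]
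The limit exceeds $\lambda_*$ if and only if $\vartheta>u_*(0)$.
\item If $s$ is anomalous and $N^{-\gamma/2}\ll\theta_N\ll N^{-1/2}$, then for some $0<c<C<\infty$, with probability tending to $1$,
\[
c\,\vartheta_N^{\nu/a}\le N^{-1/2}\lambda_1(A_N)-\lambda_*\le C\vartheta_N^{\nu/a}\,.
\]
Here $\vartheta_N^{\nu/a}\gg N^{-\nu}$.
\item If $\theta_N\ll N^{-\gamma/2}$, then the total variation distance between the laws of $A_N$ and $W_N$ tends to $0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $f=k/2$, the covariance $R(i,j)$ is asymptotic to a multiple of $(i^2+j^2)^{-\gamma/2}$. For this field the Tracy--Widom law holds if $\gamma_c<\gamma<2$ and fails if $1<\gamma<\gamma_c$. Indeed, since $\nu>\gamma-1$, \eqref{t2.eq1} gives $\E e^{t\Xi_\gamma}=\infty$ for all $t>0$. By convergence of types, no other centering and scaling gives a Tracy--Widom, normal or Gumbel limit.
\end{remark}

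\begin{remark}
By Poisson summation, a multiple of $R(i,j)=(1+i^2+j^2)^{-\gamma/2}$ also satisfies the assumption. Replacing $s$ by $s+t$ means adding independent $N(0,t/2)$ variables to the $X_{ij}$.
\end{remark}

\begin{remark}
Theorem \ref{t3}(a) is a transition of the type found in \cite{BBP}, at $\theta_N$ of order $N^{-1/2}$. Parts (b) and (c) show that in the anomalous phase the threshold drops to $N^{-\gamma/2}$, the smallest possible order.
\end{remark}

\section{The proofs}\label{sec:proof}
The theorems will follow from ten lemmas. The first five concern the Dyson equation. The letters $c,C,\vep$ denote positive constants which do not depend on $N$ and may change from line to line, and $\asymp$ means equality up to such factors. The assumption gives $s\asymp k$. The operator norm is $\|\cdot\|$, and $\|\cdot\|_\rho$ is the $L^\rho$ norm of a function or the Schatten norm of an operator. Functions are identified with multiplication operators. We always write $m=1/u$, $m_\lambda=1/u_\lambda$ and $m_*=1/u_*$, so that $F=m_*Sm_*$.

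\begin{lemma}\label{l1}
Let $D=\Gamma(\frac{1-a}2)\Gamma(1-\frac a2)/\big(a\Gamma(\frac12-a)\big)$. Then
\[
j(z)=D^{-1}z^{-a}\big(k(0,z)-k(1,z)\big)
\]
is a probability density on $(0,\infty)$ with mean $a/(1+a)$, and
\begin{equation}\label{l1.eq1}
\Psi(\mu)=D^{-1}\int_0^\infty k(1,z)z^{-a-\mu}\,dz\,.
\end{equation}
The number $\Psi(1/2)$ increases strictly from $0$ to $\infty$ with $\gamma$. If it is less than $1$, then $\Psi(\nu)=1$ has a unique root in $(a,1/2)$, which satisfies $\nu>2a$ and $\Psi'(\nu)<0$.
\end{lemma}

\begin{proof}
Formula \eqref{l1.eq1} is a Beta integral. Integration by parts and another Beta integral give, for $2a-2<p<2a$,
\[
\int_0^\infty z^{-p}\big(k(0,z)-k(1,z)\big)dz=\frac{\Gamma(\frac{1-p}2)\Gamma(1+\frac p2-a)}{(2a-p)\Gamma(\frac12-a)}\,.
\]
The choices $p=a$ and $p=a-1$ prove the claims on $j$. With $\psi=\Gamma'/\Gamma$, which is increasing,
\[
\frac d{da}\log\Psi(\tfrac12)=\frac1a-\psi(\tfrac14-\tfrac a2)+\tfrac12\psi(\tfrac12-\tfrac a2)+\tfrac12\psi(1-\tfrac a2)>0\,,
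\]
and the limits as $a\to0$ and $a\to1/2$ are clear. The function $\Psi$ is strictly convex by \eqref{l1.eq1}, symmetric about $1/2$, and tends to $\infty$ at $a$. Finally, for $a<1/3$,
\[
\Psi(2a)=\frac{\Gamma(1+\frac a2)/\Gamma(1-\frac a2)}{\Gamma(\frac{1-a}2)/\Gamma(\frac{1-3a}2)}>1\,,
\]
because $\Gamma(z+a)/\Gamma(z)$ increases with $z$. Taking $a=1/4$ shows that $\Psi(1/2)<1$ forces $2a<1/2$, and then $\nu>2a$ follows.
\end{proof}

The passage from an $L^2$ bound to a pointwise bound in the next proof follows an idea of \cite{AEK}.

\begin{lemma}\label{l2}
The solutions $u_\lambda$ and $u_{\lambda_*}:=u_*$ exist, and $u_\lambda-u_{\lambda'}\ge\lambda-\lambda'$ for $\lambda>\lambda'$. Uniformly in $\lambda\ge\lambda_*$,
\begin{equation}\label{l2.eq1}
\|m_\lambda Sm_\lambda\|\le1\,,\qquad|u_\lambda'(x)|\le Cx^{a-1}\,,\qquad u_\lambda(x)\asymp u_\lambda(0)+x^a\,,
\end{equation}
and the first inequality is strict for $\lambda>\lambda_*$.

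Conversely, let $u\ge cx^a$ be a continuous solution of \eqref{setup.eq2} with $\|mSm\|<1$. Then $\lambda\ge\lambda_*$ and $u=u_\lambda$, and $\lambda=\lambda_*$ if and only if $u(0)=0$.
\end{lemma}

\begin{proof}
Call a positive continuous $u$ with $u+S(1/u)\le\lambda$ a subsolution at $\lambda$. For $\lambda>\lambda_*$, the iterates of the increasing map $u\mapsto\lambda-S(1/u)$, started from the constant $\lambda$, decrease and stay above every subsolution. Their limit is $u_\lambda$. If $\lambda>\lambda'>\lambda_*$, then $u_{\lambda'}+\lambda-\lambda'$ is a subsolution at $\lambda$. Hence $w=u_\lambda-u_{\lambda'}\ge\lambda-\lambda'$, and
\[
w=\lambda-\lambda'+S(m_\lambda m_{\lambda'}w)\ge\lambda-\lambda'+S(m_\lambda^2w)\,.
\]
The Schur test with the function $m_\lambda w$ gives $\|m_\lambda Sm_\lambda\|<1$.

Testing this operator on $m_\lambda1_{[0,x]}$, and using $s\ge cx^{2a-1}$ on $[0,x]^2$, we get
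\begin{equation}\label{l2.eq2}
\int_0^xm_\lambda^2\le Cx^{1-2a}\,.
\end{equation}
Since $|\partial_xs|\le C(x+y)^{2a-2}$, a dyadic decomposition shows that for $m\ge0$,
\begin{equation}\label{l2.eq3}
\int_0^xm\le Cx^{1-a}\text{ for all }x\quad\text{implies}\quad|(Sm)'(x)|\le Cx^{a-1}\,.
\end{equation}
With \eqref{l2.eq2} and the Cauchy--Schwarz inequality, this bounds $u_\lambda'$. If $u_\lambda(x)=\kappa x^a$ with $\kappa\le1/2$, then $u_\lambda\le C\kappa x^a$ on $[x-\kappa x,x]$, and \eqref{l2.eq2} forces $\kappa\ge c$. Together with $|u_\lambda(x)-u_\lambda(0)|\le Cx^a$, this proves \eqref{l2.eq1} for $\lambda>\lambda_*$. Equicontinuity and dominated convergence extend the bounds and the equation to $\lambda_*$.

For the converse, $u+\eta$ is a subsolution at $\lambda+\eta$ for all $\eta>0$. Thus $\lambda\ge\lambda_*$ and $u\le u_\lambda$. The function $w=m(u_\lambda-u)\in L^2$ satisfies $0\le w=mS(m_\lambda w)\le mS(mw)$, so $w=0$. If $u(0)=0$, this forces $\lambda=\lambda_*$. If $u(0)>0$, then $Sm^2$ is compact on $C[0,1]$ and does not have the eigenvalue $1$. With $g=(1-Sm^2)^{-1}1$ and small $\eta>0$, the function $u-\eta g$ is a subsolution at $\lambda-\eta+O(\eta^2)$. Hence $\lambda>\lambda_*$.
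\end{proof}

The next lemma shows that $u_*$ can vanish in only one way. This is the source of the critical exponent.

\begin{lemma}\label{l3}
Suppose $u_*(0)=0$. Then $u_*(x)=\sqrt D\,x^a(1+O(x^\vep))$. Moreover,
\begin{equation}\label{l3.eq1}
Fx^{-\mu}=\big(\Psi(\mu)+O(x^\vep)\big)x^{-\mu}\,,
\end{equation}
with constants uniform for $\mu$ in compact subsets of $(a,1-a)$, and $\|F\|\ge\Psi(1/2)$.
\end{lemma}

\begin{proof}
Let $v(x)=\log\big(u_*(x)/(\sqrt Dx^a)\big)$ on $(0,1]$ and $v=0$ on $(1,\infty)$. By \eqref{l2.eq1}, $v$ is bounded. Subtracting \eqref{setup.eq2} at $0$ from \eqref{setup.eq2} at $x$ gives
\[
u_*(x)=\int_0^1\big(k(0,y)-k(x,y)\big)m_*(y)\,dy+O(x)\,.
\]
Substitute $y=xz$ and take logarithms to get, for all $x>0$,
\[
v(x)=\log\int_0^\infty j(z)e^{-v(xz)}dz+g(x)\,,\qquad|g(x)|\le C\min(1,x^{1-a})\,.
\]
The logarithm equals $-\Pi v(x)$, where $\Pi\varphi(x)=\int\pi_x(z)\varphi(xz)dz$ and
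\[
\pi_x(z)=\int_0^1\frac{j(z)e^{-tv(xz)}}{\int j(z')e^{-tv(xz')}dz'}\,dt
\]
is a probability density with $\pi_x\asymp j$. Averaging $v=-\Pi v+g$ with its iterate gives
\[
v=\tfrac12(\Pi^2-\Pi)v+g-\tfrac12\Pi g\,.
\]
Let $\Pi_1$ be the operator whose kernel is the absolute value of that of $\frac12(\Pi^2-\Pi)$. The densities of both $\Pi$ and $\Pi^2$ are at least $c$ for $z\in[1,2]$, so $\Pi_11\le1-c$. They are bounded by multiples of $j$ and of its multiplicative convolution square, which have finite means. Hence $\Pi_1x^\vep\le(1-c/2)x^\vep$ for small $\vep$. Iterating $|v|\le\Pi_1|v|+Cx^\vep$ yields $|v|\le Cx^\vep$.

Now \eqref{l3.eq1} follows from \eqref{l1.eq1} with $\vep<\mu-a$, because the remainder $r$ and the missing range $y>1$ contribute $O(x^{-a})$. For $\mu\uparrow1/2$, the Rayleigh quotient of $F$ at $x^{-\mu}$ is $\Psi(\mu)+O(1-2\mu)$. This gives the last claim.
\end{proof}

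In the next two lemmas $s$ is anomalous. Then $\Psi(1/2)<1$ by Lemma \ref{l3}, so $\nu$ is defined. The following comparison principle will be used. Let $\kappa>0$, $\kappa\|F\|<1$ and $g\in L^2$. Then
\begin{equation}\label{eq.comp}
g\le\kappa Fg\text{ on }(0,x_0)\text{ and }g\le0\text{ on }[x_0,1]\quad\text{imply}\quad g\le0\,,
\end{equation}
because $g_+\le\kappa Fg_+$. Note also that $F$ maps $L^2$ to functions bounded on $[x_0,1]$.

\begin{lemma}\label{l4}
The function $h=(1-F)^{-1}m_*$ satisfies $h\asymp x^{-\nu}$, and $x^\nu h(x)\to1/\sigma$ as $x\to0$, for some $\sigma\in(0,\infty)$.
\end{lemma}

\begin{proof}
Take $\nu'\in(a,\nu)$ close to $\nu$. Then $\Psi(\nu')>1$, and \eqref{l3.eq1} shows that near $0$,
\[
(1-F)(2x^{-\nu}-x^{-\nu'})\ge m_*\,,\qquad(1-F)(x^{-\nu}+x^{-\nu'})\le0\,.
\]
Away from $0$, $h$ is bounded and $h\ge m_*\ge c$. So \eqref{eq.comp} gives $h\asymp x^{-\nu}$.

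Let $g(t)=e^{-\nu t}h(e^{-t})$ for $t\ge0$ and $g(t)=0$ for $t<0$, a bounded function. By Lemma \ref{l1}, $p(t)=D^{-1}k(1,e^t)e^{(1-a-\nu)t}$ is a probability density on $\bbr$ with exponential tails and mean $-\Psi'(\nu)>0$. Lemma \ref{l3} turns $h=m_*+Fh$ into $g-p*g=O(e^{-\vep|t|})$. The function $q(t)=1_{t\ge0}-\int_{-\infty}^tp$ is integrable, and its Fourier transform has no real zero. Also,
\[
q*g(t)=\int_{-\infty}^t(g-p*g)
\]
converges as $t\to\infty$. By Wiener's Tauberian theorem $p*g$ converges, and hence so does $g$.
\end{proof}

Fix $\mu\in(\nu,\min(2\nu,1/2))$ depending only on $\gamma$, and $b\in(0,1)$ with $b^2>\max(\|F\|,\Psi(\mu))$. Part (b) below provides a substitute for $u_\lambda$ which exists on both sides of $\lambda_*$.

\begin{lemma}\label{l5}
\begin{enumerate}[(a)]
\item For $0<\eta\le1$, $u_{\lambda_*+\eta}(0)\asymp\eta^{a/\nu}$.
\item Fix $\zeta\in\bbr$ and $K\ge1$ with $K^\nu\ge\sigma|\zeta|$. Put $\lambda=\lambda_*+\sigma\zeta N^{-\nu}$ and $\delta=K/N$. For large $N$ there is a solution of
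\[
u=\max\{\lambda-S(1/u),\,bu_*,\,\delta^a\}
\]
such that, with $V=u+Sm-\lambda$ and constants independent of $K$,
\[
u\asymp(x+\delta)^a,\quad|u'|\le Cx^{a-1},\quad\|mSm\|\le b^{-2}\|F\|,\quad0\le V\le C\delta^a1_{[0,C\delta]}\,.
\]
For every $\xi>0$, $N^au(\xi/N)$ and $N^aV(\xi/N)$ converge to limits which depend only on $\xi,\gamma,\zeta,K$ and $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<\delta\le1$, $|\eta|\le\delta^\nu$ and $\iota\in\{0,1\}$. The pointwise map
\[
\cN(v)=1-1/\max\{1+v,\,b,\,\iota\delta^am_*\}
\]
is bounded and $b^{-2}$-Lipschitz. Hence $v=\eta m_*+F\cN(v)$ has a unique solution in $L^2$. The function $w=v-\eta h$ satisfies
\begin{equation}\label{l5.eq1}
w=F\big(\cN(\eta h+w)-\eta h\big)\,.
\end{equation}
For $x\ge C\delta$ we have $\cN(\eta h)=\eta h/(1+\eta h)$, so $|\cN(\eta h)-\eta h|\le C(\delta/x)^{2\nu}$. For $x\le C\delta$ this difference is at most $C(\delta/x)^\nu$. In both cases it is at most $C(\delta/x)^\mu$, and therefore $|w|\le b^{-2}F|w|+C(\delta/x)^\mu$. By \eqref{l3.eq1}, $(1-b^{-2}F)x^{-\mu}\ge cx^{-\mu}$ near $0$, so \eqref{eq.comp} gives $(1-b^{-2}F)^{-1}x^{-\mu}\le Cx^{-\mu}$. Thus
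\begin{equation}\label{l5.eq2}
|v-\eta h|\le C(\delta/x)^\mu\,.
\end{equation}

For (a), it suffices to consider small $\eta$. Take $\iota=0$, $\delta=\eta^{1/\nu}$ and $\lambda=\lambda_*+\eta$. Then $v=m_*u_\lambda-1$ by uniqueness. At $x=A\delta$, with a large constant $A$, Lemma \ref{l4} and \eqref{l5.eq2} give $v(x)\asymp1$, that is, $u_\lambda(x)-u_*(x)\asymp\delta^a$. The upper bound follows from \eqref{l2.eq1}. Since $s(0,y)\ge cs(x,y)$,
\[
u_\lambda(0)=\eta+S(m_*-m_\lambda)(0)\ge c\big(u_\lambda(x)-u_*(x)\big)\,,
\]
which is the lower bound.

For (b), take $\iota=1$, $\eta=\lambda-\lambda_*$ and $u=u_*\max\{1+v,b,\delta^am_*\}$. The equation for $v$ reads $u_*(1+v)=\lambda-Sm$, so $u$ is a solution and $V\ge0$. Since $m\le m_*/b$, the norm bound holds, and \eqref{l2.eq3} gives $|u'|+|V'|\le Cx^{a-1}$. By \eqref{l5.eq2}, $V=0$ and $u\le2u_*$ for $x\ge C\delta$. The remaining bounds follow by integrating the derivatives.

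In the variable $\xi=Nx$, the kernel of $F$ converges pointwise to
\[
F_\infty(\xi,\xi')=D^{-1}(\xi\xi')^{-a}k(\xi,\xi')\,,\qquad\xi,\xi'>0\,,
\]
and is bounded by $CF_\infty$. Also $\eta h\to\zeta\xi^{-\nu}$ and $\delta^am_*\to D^{-1/2}(K/\xi)^a$. Insert these limits in \eqref{l5.eq1}. Since $F_\infty\xi^{-\mu}=\Psi(\mu)\xi^{-\mu}$, the resulting map is a contraction for the norm $\sup_\xi\xi^\mu|w(\xi)|$. Let $w_\infty$ be its fixed point, and $\bar w(\xi)=\limsup_N|w(\xi/N)-w_\infty(\xi)|$. By \eqref{l5.eq2}, $\bar w$ has finite norm, and Fatou's lemma gives $\bar w\le b^{-2}F_\infty\bar w$. Hence $\bar w=0$, which proves the convergence.
\end{proof}

We now turn to the matrices. Functions on $[0,1]$ are extended to be even and $2$-periodic. Let $e_x=N^{-1/2}(e^{\mathrm i\pi nx})_{1\le n\le N}$, and define the real Toeplitz matrix
\[
T(\phi)=\frac N2\int_{-1}^1\phi(x)e_xe_x^*\,dx\,.
\]
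Its $(i,j)$-th entry is $\int_0^1\cos(\pi(i-j)x)\phi(x)dx$. In the next two lemmas, $u$ is any absolutely continuous function such that
\begin{equation}\label{eq.hyp}
u\ge c_0(x+\delta)^a\,,\qquad|u'|\le c_0^{-1}x^{a-1}\,,\qquad\|mSm\|\le1-c_0\,,
\end{equation}
where $c_0>0$ and $\delta=K/N$ with $1\le K\le N$. Constants depend only on $s$, $c_0$ and the exponents involved.

\begin{lemma}\label{l6}
Let $m^{(N)}(x)=e_x^*T(u)^{-1}e_x$. Then
\begin{equation}\label{l6.eq1}
\|um^{(N)}-1\|_\rho\le CK^{-a}N^{-1/\rho}\,,\qquad0\le1/\rho<1-a\,,
\end{equation}
and for bounded $\phi$ and $1\le\rho<\infty$,
\begin{equation}\label{l6.eq2}
\big\|T(u)^{-1/2}T(\phi)T(u)^{-1/2}\big\|_\rho^\rho\le(1+CK^{-a})N\|\phi m\|_\rho^\rho\,.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $T(\phi)$ is a compression of multiplication by $\phi$, so $T(u)^{-1}\preceq T(m)$. Moreover, $e_x^*T(\phi)e_x=\mathcal F*\phi(x)$, where $\mathcal F$ is the Fej\'er probability kernel, which satisfies $\mathcal F(z)\le CN(1+N|z|)^{-2}$ on $[-1,1]$. Thus $1/(\mathcal F*u)\le m^{(N)}\le\mathcal F*m$, and so
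\[
|um^{(N)}-1|(x)\le\|m\|_\infty\int\mathcal F(z)|u(x+z)-u(x)|\,dz\,.
\]
The increment is at most $C|z|(x+|z|)^{a-1}$, whose $L^\rho(dx)$ norm is at most $C|z|^{a+1/\rho}$. As $\|m\|_\infty\le C\delta^{-a}$, \eqref{l6.eq1} follows.

The map $(Uv)(x)=\sqrt{Nu(x)}\,e_x^*T(u)^{-1/2}v$ is an isometry into $L^2([-1,1],dx/2)$, and the matrix in \eqref{l6.eq2} is $U^*(\phi m)U$. By Jensen's inequality for traces, the left hand side of \eqref{l6.eq2} is at most
\[
\tr U^*|\phi m|^\rho U=N\int_0^1|\phi m|^\rho um^{(N)}\,.
\]
Now use \eqref{l6.eq1} with $\rho=\infty$.
\end{proof}

Write $H=N^{-1/2}W_N$. To build $H$ by a Brownian motion, decompose $s$ into scales. For a constant $c_a>0$,
\[
k(x,y)=c_a\int_0^\infty\ell^{2a-1}e^{-x^2/\ell^2}e^{-y^2/\ell^2}\,\frac{d\ell}\ell\,.
\]
Add the smooth part $\ell>1$ to $r$. The resulting symmetric function has a H\"older gradient, so it equals $\sum_nr_n(x)\cos(\pi ny)$ with $\sum_n\|r_n\|_\infty<\infty$. By symmetrization and polarization, it is an absolutely summable combination of kernels $g\otimes g$ with $|g|\le1$. These can be written with positive functions, using
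\[
2\,g\otimes g=(2+g)\otimes(2+g)+(2-g)\otimes(2-g)-8\,(1\otimes1)\,.
\]
We obtain a measure space of indices $p$, with signs $J_p=\pm1$ and scales $\ell_p\in(0,1]$, such that
\begin{equation}\label{eq.dec}
s=\int J_p\,\phi_p\otimes\phi_p\,dp\,,\qquad0<\phi_p(x)\le C\ell_p^{a-1/2}e^{-x^2/\ell_p^2}\,.
\end{equation}
The image of $dp$ under $p\mapsto\ell_p$ is $d\ell/\ell$ on $(0,1)$ plus a finite mass at $1$.

Fix $L\ge1$. The scales below $L/N$ will be added first. Put
\[
J_p(t)=\begin{cases}J_p\,1(\ell_p\le L/N),&0\le t<1,\\J_p\,1(\ell_p>L/N),&1\le t\le2,\end{cases}\qquad\cJ_p(t)=\int_0^tJ_p(t')\,dt'\,,
\]
and let $S_t$ be the operator with kernel $s_t=\int\cJ_p(t)\phi_p\otimes\phi_p\,dp$. Assume that $N$ is large, depending on $L$. Then $s_1\le s$. Indeed, $k-s_1\ge c(x+y+L/N)^{2a-1}$ exceeds $\|r\|_\infty$ near the origin, and $s_1\to0$ uniformly elsewhere. So $s_t$ increases from $0$ to $s_2=s$.

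Consequently, there is a continuous Gaussian process $(H_t)_{0\le t\le2}$ with independent increments such that $H_t$ has the law of $H$ with $s$ replaced by $s_t$. We take $H_2=H$. With $\Sigma_p=N^{-1/2}T(\phi_p)\succ0$,
\[
d\langle H_{ij},H_{i'j'}\rangle_t=\int J_p(t)\big(\Sigma_p(i,i')\Sigma_p(j,j')+\Sigma_p(i,j')\Sigma_p(j,i')\big)\,dp\,dt\,.
\]
Define
\[
Q_t=T(u+S_tm)\,,\qquad G_t=(Q_t-H_t)^{-1}\,.
\]
If $u$ solves \eqref{setup.eq2}, then $G_2=(\lambda-H)^{-1}$. The following is the main probabilistic estimate. Its errors depend on $K$ and $L$, and not on $N$.

\begin{lemma}\label{l7}
Under \eqref{eq.hyp}, there is a stopping time $\tau\le2$ with $P(\tau<2)\le CK^{-c}$ such that $Q_t-H_t\succ0$ for $t\le\tau$, and for every deterministic $Y\succeq0$,
\begin{align}
\E\,1_{\tau=2}\big\|Y^{1/2}(G_2-G_0)Y^{1/2}\big\|&\le CK^{-c}\tr(YG_0)\,,\label{l7.eq1}\\
\E\,1_{\tau=2}\big\|Y^{1/2}(G_2-G_1)Y^{1/2}\big\|&\le CL^{-c}\tr(YG_0)\,.\label{l7.eq2}
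\end{align}
\end{lemma}

\begin{proof}
We may assume that $K$ is large, as otherwise $\tau=0$ works. As long as $Q_t-H_t\succ0$, define
\begin{gather*}
B_p=G_t^{1/2}\Sigma_pG_t^{1/2}\,,\qquad g_p=\tr B_p-N^{1/2}\int_0^1\phi_pm\,,\\
\Theta_{pq}=\tr(B_pB_q)\ge0\,,\qquad y_p=\|B_p\|_3=(\tr B_p^3)^{1/3}\,.
\end{gather*}
Regard $g$ and $y$ as vectors in $L^2(dp)$, and $\Theta$ as an operator on that space. Let $\omega_p=(1+N\ell_p)^\vep$, where the small number $\vep$ is fixed in Step 1.

\emph{Step 1: time zero.} Fix $\rho\in(2,3]$ with $\rho<1/a$. Let $\rho'$ be the conjugate exponent and $\beta=1/2-1/\rho>0$. For $\varrho\in\{\rho',2,\rho\}$, \eqref{eq.hyp}, \eqref{eq.dec} and \eqref{l6.eq2} give
\[
\|B_p\|_\varrho\le CN^{1/\varrho-1/2}\|\phi_pm\|_\varrho\le C(N\ell_p)^{1/\varrho-1/2}\min\{1,(\ell_p/\delta)^a\}\,.
\]
Also $g_p=N^{1/2}\int\phi_pm\,(um^{(N)}-1)$. H\"older's inequality with the exponents $\rho,\rho'$ in either order, and \eqref{l6.eq1}, therefore show that at time zero,
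\begin{gather*}
y_p\le C\min\{(N\ell_p)^{-\beta},(N\ell_p/K)^a\}\,,\qquad|g_p|\le CK^{-a}\min\{N\ell_p,1/(N\ell_p)\}^\beta\,,\\
\Theta_{pq}\le C\min\{\ell_p/\ell_q,\ell_q/\ell_p\}^\beta\,.
\end{gather*}
Write $\Theta_0$ for $\Theta$ at time zero. For $\vep\le\min(a,\beta)/2$, integration and the Schur test give, with some $c_1>0$,
\begin{equation}\label{l7.eq3}
\|\omega y\|_2^2+\|\omega g\|_2^2\le CK^{-2c_1}\,,\quad\|\Theta_0\|\le C\,,\quad\|\omega\Theta_0\omega^{-1}-\Theta_0\|\le C\vep\,.
\end{equation}

Define $\Phi:L^2(dp)\to L^2[0,1]$ by $\Phi v=m\int v_p\phi_p\,dp$. By \eqref{l6.eq2} with exponent $2$, $\Theta_0\preceq(1+CK^{-a})\Phi^*\Phi$. So $\Theta_0^{1/2}=O\Phi$ for an operator $O$ with $\|O\|^2\le1+CK^{-a}$. Since $\Phi\cJ(t)\Phi^*=mS_tm$ and $0\le s_t\le s$,
\[
\big\|\Theta_0^{1/2}\cJ(t)\Theta_0^{1/2}\big\|\le(1+CK^{-a})\|mSm\|\le1-c_0/2\,.
\]
Hence $\|(1-\Theta_0\cJ(t))^{-1}\|\le C$. By \eqref{l7.eq3}, we can fix $\vep$ so small that this remains true after conjugation by $\omega$. The self-adjoint operator $\bar\Theta_t=(1-\Theta_0\cJ(t))^{-1}\Theta_0$ then satisfies
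\begin{equation}\label{l7.eq4}
\partial_t\bar\Theta=\bar\Theta J(t)\bar\Theta\,,\qquad\|\omega\bar\Theta\omega^{-1}\|=\|\omega^{-1}\bar\Theta\omega\|\le C\,.
\end{equation}

\emph{Step 2: the evolution.} It\^o's formula gives
\begin{equation}\label{l7.eq5}
dG=G^{1/2}(dM+\cR\,dt)G^{1/2}\,,\qquad\cR=\int J_p(t)(g_pB_p+B_p^2)\,dp\,,
\end{equation}
where $dM=G^{1/2}\,dH\,G^{1/2}$. For symmetric $Z$,
\begin{equation}\label{l7.eq6}
\begin{split}
dM\,Z\,dM&=\int J_p(t)\big(\tr(B_pZ)B_p+B_pZB_p\big)\,dp\,dt\,,\\
(\tr Z\,dM)^2&=2\int J_p(t)\tr(ZB_pZB_p)\,dp\,dt\,.
\end{split}
\end{equation}
Let $\Delta=\omega(\Theta-\bar\Theta)\omega$ and
\[
\cL_t=\|\omega y\|_2^2+\|\omega g\|_2^2+\|\Delta\|_2^2\,.
\]
For fixed $N$, $\omega$ is bounded and $\int\|\Sigma_p\|^2dp<\infty$. So $\cL$ is a twice continuously differentiable function of $G\succ0$, which may be differentiated under the integrals. Let $\tau$ be the first time at which $\cL_t\ge K^{-c_1}$, or $2$ if there is none. Since $y_p\ge\|G\|/\|\Sigma_p^{-1}\|$, the matrix $Q_t-H_t$ stays positive definite on $[0,\tau]$. On this interval,
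\[
\cL\le1\,,\qquad\|\cR\|_3\le2\cL\,,\qquad\|\omega\Theta\omega^{-1}\|\le C\,.
\]

We now apply \eqref{l7.eq5} and \eqref{l7.eq6} to $\tr(\Sigma_pG)$, $\tr(\Sigma_pG\Sigma_qG)$ and $\tr(\Sigma_pG)^3$. The trace of a product of three or more matrices is bounded by the product of their Schatten $3$-norms. First, the drift of $g_p$ is
\[
\tr(B_p\cR)=(\Theta J(t)g)_p+O(y_p\cL)\,,
\]
and its quadratic variation grows at rate at most $2y_p^2\cL$. Second, the drift of $\Theta_{pq}$ is
\begin{multline*}
(\Theta J(t)\Theta)_{pq}+2\tr(B_pB_q\cR)+\int J_{p'}(t)\tr(B_pB_{p'}B_qB_{p'})\,dp'\\
=(\Theta J(t)\Theta)_{pq}+O(y_py_q\cL)\,,
\end{multline*}
and its quadratic variation grows at rate at most $8y_p^2y_q^2\cL$. By \eqref{l7.eq4}, the main term in the drift of $\Delta$ is
\[
(\omega\Theta\omega^{-1})J(t)\Delta+\Delta J(t)(\omega^{-1}\bar\Theta\omega)\,,
\]
whose Hilbert--Schmidt norm is at most $C\|\Delta\|_2$. Third, the drift of $y_p^3$ is
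\begin{multline*}
3\tr(B_p^3\cR)+3\int J_q(t)\big(\Theta_{pq}\tr(B_p^2B_q)+\tr(B_p^2B_qB_pB_q)\big)\,dq\\
\le3y_p^2(\Theta y)_p+Cy_p^3\cL\,.
\end{multline*}
As $z\mapsto z^{2/3}$ is concave, the drift of $y_p^2$ is at most $2y_p(\Theta y)_p+Cy_p^2\cL$.

Multiplying by the weights and integrating, we find that the drift of $\cL$ is at most $C\cL$ on $[0,\tau]$. Hence $\E\cL_\tau\le C\cL_0\le CK^{-2c_1}$, and Markov's inequality gives $P(\tau<2)\le CK^{-c_1}$.

\emph{Step 3: the resolvent.} Let $U_t=Y^{1/2}G_{t\wedge\tau}Y^{1/2}$ and
\[
\chi_t=1_{t<\tau}\int|J_p(t)|(y_p^2+g_p^2)\,dp\,.
\]
Then $\chi_t\le K^{-c_1}$ always, and $\chi_t\le L^{-2\vep}$ for $t\ge1$ because of the weights. By \eqref{l7.eq5} and \eqref{l7.eq6}, the drift of $U$ has trace norm at most $2\chi\tr U$. The quadratic variation of $\tr U$, and the sum of those of the entries of $U$, grow at rate at most $2\chi(\tr U)^2$. Gronwall's inequality gives $\E(\tr U_t)^2\le C(\tr U_0)^2$. It\^o's isometry on $[0,2]$ and on $[1,2]$ now gives \eqref{l7.eq1} and \eqref{l7.eq2}.
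\end{proof}

Write $e=e_0=N^{-1/2}\one$. Take $u=u_\lambda$, $L=1$ and $Y=ee^\top$ in Lemma \ref{l7}, and use \eqref{l6.eq1}. With probability at least $1-CK^{-c}$,
\begin{equation}\label{eq.iso}
\lambda_1(H)<\lambda\quad\text{and}\quad\big|u_\lambda(0)\,e^\top(\lambda-H)^{-1}e-1\big|\le CK^{-c}\,.
\end{equation}
By \eqref{l2.eq1}, this applies to any $s$ and any fixed $\lambda>\lambda_*$, with $K=N$. If $s$ is anomalous, then $\|m_\lambda Sm_\lambda\|\le\|F\|<1$. By Lemma \ref{l5}(a), \eqref{eq.iso} then holds uniformly for $\lambda=\lambda_*+\eta$ with $N^{-\nu}\le\eta\le1$, where $K=N\eta^{1/\nu}$.

\begin{lemma}\label{l8}
If $\lambda=\lambda(N)$ is deterministic and stays in a compact subset of $(\lambda_*,\infty)$, then
\[
N^{-1}\tr(\lambda-H)^{-1}=\int_0^1m_\lambda+O_p(N^{-9/10})\,.
\]
\end{lemma}

\begin{proof}
Fix $\lambda'>\lambda_*$ below the compact set, and let $\tau$ be given by Lemma \ref{l7} for $u_{\lambda'}$, with $K=N$ and $L=1$. Since $0\le s_t\le s$,
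\[
(u_\lambda+S_tm_\lambda)-(u_{\lambda'}+S_tm_{\lambda'})\ge\lambda-\lambda'\,.
\]
So the process $G_t$ built from $u_\lambda$ satisfies $0\prec G_t\preceq C$ on $[0,\tau]$. For this process, let
\[
\mathcal D_t=\sup_{\|\phi\|_\infty\le1}\E\Big|\tr\big(T(\phi)G_{t\wedge\tau}\big)-N\int_0^1\phi m_\lambda\Big|\,.
\]
By \eqref{eq.dec}, at time $t\wedge\tau$,
\[
\E|g_p|\le CN^{-1/2}\ell_p^{a-1/2}\mathcal D_t\,,\qquad\|B_p\|_1\le CN^{1/2}\ell_p^{a+1/2}\,,\qquad\|B_p\|_2^2\le C\ell_p^{2a}\,.
\]
As $\int\ell_p^{2a}dp<\infty$, we get $\E\|\cR\|_1\le C(\mathcal D_t+1)$, and the martingale part of $\tr(T(\phi)G)$ has bounded quadratic variation. Gronwall's inequality gives $\mathcal D_2\le C(\mathcal D_0+1)$. Finally, $\mathcal D_0\le CN^{1/10}$ by \eqref{l6.eq1} with $1/\rho=9/10-a$.
\end{proof}

For a symmetric matrix $Z$, let
\[
|Z|_H=\sup_Y\frac{\tr(YZ)}{\Var(\tr YH)^{1/2}}
\]
be its Cameron--Martin norm, the supremum being over real symmetric $Y\ne0$. The Cameron--Martin formula shows that for every Borel set $\mathcal B$,
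\begin{equation}\label{eq.CM}
\begin{split}
|P(H+Z\in\mathcal B)-P(H\in\mathcal B)|&\le|Z|_H\,,\\
P(H+Z\in\mathcal B)^2&\le\exp(|Z|_H^2)\,P(H\in\mathcal B)\,.
\end{split}
\end{equation}

\begin{lemma}\label{l9}
We have $|ee^\top|_H\le CN^a$. In the setting of Lemma \ref{l5}(b), $|T(V)|_H\le CK^2$.
\end{lemma}

\begin{proof}
A direct computation gives
\[
\Var(\tr YH)=\frac N2\iint_{[-1,1]^2}s(z,z')\,|e_z^*Ye_{z'}|^2\,dz\,dz'\,.
\]
The trigonometric polynomial $e_z^*Ye_{z'}$ is reproduced by convolution in each variable with a de la Vall\'ee Poussin kernel, which is bounded by $CN(1+N|z|)^{-2}$ on $[-1,1]$. Since $1/s(z,z')\le C(|z|+|z'|)^{1-2a}$, the Cauchy--Schwarz inequality gives
\[
|e_x^*Ye_x|^2\le CN(x+1/N)^{1-2a}\,\Var(\tr YH)\,,\qquad0\le x\le1\,.
\]
The first claim is the case $x=0$. The second follows from $\tr(YT(V))=N\int_0^1V(x)e_x^*Ye_x\,dx$ and the bound on $V$.
\end{proof}

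The last lemma shows that the matrix with only the low frequency noise has a continuum limit.

\begin{lemma}\label{l10}
Let $u$ and $V$ be as in Lemma \ref{l5}(b), and fix $L$. Then $P\big(Q_1-H_1\succ T(V)\big)$ converges, as $N\to\infty$, to a limit which depends only on $\gamma,\zeta,K,L$ and $b$.
\end{lemma}

\begin{proof}
In this proof constants may depend on $K$ and $L$. We have $s_1(\xi/N,\xi'/N)=N^{1-2a}k_L(\xi,\xi')$, where
\[
k_L(\xi,\xi')=c_a\int_0^L\ell^{2a-2}e^{-(\xi^2+\xi'^2)/\ell^2}d\ell
\]
is positive and integrable, and $\int k_L(0,\xi')d\xi'<\infty$. By Lemma \ref{l5}(b) and dominated convergence,
\[
q_N(\xi)=N^a(u+S_1m-V)(\xi/N)\,,\qquad0<\xi\le N\,,
\]
converges pointwise to a function $q$ which depends only on the listed parameters. Also, $c\xi^a-C\le q_N(\xi)\le C(1+\xi)^a$.

Identify $\bbr^N$ isometrically with the step functions of mesh $1/N$ in $L^2[0,1]$. Then $N^aH_1$ becomes an integral operator with a Gaussian kernel. The covariance of the values of this kernel at $(t_1,t_2)$ and $(t_3,t_4)$ converges uniformly to
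\[
\hat k_L(t_1-t_3,t_2-t_4)+\hat k_L(t_1-t_4,t_2-t_3)\,,
\]
where $\hat k_L(t,t')=\iint_{(0,\infty)^2}\cos(\pi t\xi)\cos(\pi t'\xi')k_L(\xi,\xi')\,d\xi\,d\xi'$. The covariance operators and their traces thus converge, and $N^aH_1$ converges in law to a Gaussian element $\cH$ of the space of symmetric Hilbert--Schmidt operators. Since $k_L>0$, $\cH$ has full support. By Skorokhod's theorem, assume that the convergence is almost sure.

For $v\in\bbr^N$ let $\hat v(\xi)=e_{\xi/N}^*v$, so that $\int_0^N|\hat v|^2=\|v\|^2$. For $\varphi\in L^2[0,1]$ let $\hat\varphi(\xi)=\int_0^1e^{-\mathrm i\pi\xi t}\varphi(t)dt$. The event in the lemma is $\{\Lambda_N>0\}$, where
\[
\Lambda_N=\min_{\|v\|=1}\Big\{\int_0^Nq_N|\hat v|^2-N^av^\top H_1v\Big\}\,.
\]
We claim that
\[
\Lambda_N\to\Lambda:=\inf_{\|\varphi\|_2=1}\Big\{\int_0^\infty q|\hat\varphi|^2-\langle\varphi,\cH\varphi\rangle\Big\}\,.
\]
The infimum may be restricted to $C_c^\infty(0,1)$, which is dense among the functions in the Sobolev space $H^{a/2}(\bbr)$ supported in $[0,1]$. The discretizations $v$ of such a $\varphi$ satisfy $|\hat v(\xi)|\le C/(1+\xi)$ on $[0,N]$. Dominated convergence gives $\limsup\Lambda_N\le\Lambda$. Conversely, let $v_N$ be minimizers, converging weakly to $\varphi$ along a subsequence. Then $\hat v_N\to\hat\varphi$ pointwise and boundedly, and $\int_A^N|\hat v_N|^2=O(A^{-a})$ uniformly in $N$. So $\|\varphi\|_2=1$ and the convergence is strong. Fatou's lemma gives $\liminf\Lambda_N\ge\Lambda$.

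It remains to show that $\Lambda$ has no atom at $0$. The compactness argument just given shows that the form $\int q|\hat\varphi|^2$ has discrete spectrum. So a suitable finite rank value of $\cH$ makes $\Lambda$ as large as we wish. As $\Lambda$ is continuous in $\cH$, which has full support, $P(\Lambda\ge t)>0$ for all $t\in\bbr$. As $\Lambda$ is concave in $\cH$ and Gaussian measures are log-concave, this function of $t$ is log-concave. It is therefore continuous.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
If $u_*(0)=0$, Lemmas \ref{l2} and \ref{l3} give $\Psi(1/2)\le\|F\|\le1$. This proves (a).

For (b), let $s=k$ and $\Psi(1/2)<1$. The integrand in \eqref{l1.eq1} with $\mu=1/2$ is at least $2^{-1/2}\min(z^{-1/2},z^{-3/2})$, so $D>2$. Also $j(z)\le(\frac12-a)z^{a-3}/D$, so $\int_{1/x}^\infty j\le x/(4D)$ for $0<x\le1$. Consider the map sending $v$ to
\[
x\mapsto-\int_{1/x}^\infty j(z)\,dz-\int_0^{1/x}j(z)\frac{v(xz)}{1+v(xz)}\,dz\,,
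\]
on the continuous functions on $[0,1]$ with $|v(x)|\le x/(2D)$, with the norm $\sup|v(x)|/x$. Here $|v|\le1/4$, and $j$ has mean at most $1/3$. The map preserves this set because $\frac14+\frac13\cdot\frac43\cdot\frac12<\frac12$, and its Lipschitz constant is at most $\frac13\cdot\frac{16}9<1$. For the fixed point $v$, the function $u=\sqrt Dx^a(1+v)$ satisfies
\[
u(x)=\int_0^1\big(k(0,y)-k(x,y)\big)m(y)\,dy\,.
\]
So it solves \eqref{setup.eq2} with $\lambda=Sm(0)$. For $\varphi=x^{-1/2}(1+v)$,
\[
\frac{mS(m\varphi)}\varphi=\frac1{D(1+v)^2}\int_0^{1/x}k(1,z)z^{-a-1/2}dz\le\frac{\Psi(1/2)-x/D}{1-x/D}\le\Psi(1/2)\,.
\]
By the Schur test, $\|mSm\|<1$. Lemma \ref{l2} gives $u=u_*$, so $k$ is anomalous.

For (c), suppose that $s+t$ is not regular for some $t>0$, and let $u_*$ and $F$ belong to $s+t$. By \eqref{l3.eq1} with $\mu=1/2$ and the Schur test, the restriction of the kernel of $F$ to a small square $[0,x_0]^2$ has norm less than $1$. The rest of the kernel is Hilbert--Schmidt. For $0\le t'<t$, the function $u_*$ also solves \eqref{setup.eq2} for $s+t'$, with another $\lambda$. The corresponding operator $\tilde F=F-(t-t')m_*\otimes m_*$ has a positive kernel, and its essential norm is less than $1$. If $\|\tilde F\|\ge1$, it would have a normalized eigenfunction $\varphi$ with an eigenvalue of modulus at least $1$, and
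\[
\langle|\varphi|,F|\varphi|\rangle>\langle|\varphi|,\tilde F|\varphi|\rangle\ge1\,,
\]
contradicting \eqref{l2.eq1}. By Lemma \ref{l2}, $s+t'$ is therefore anomalous, with the same $u_*$. In particular $m_*$ does not depend on $t$, and $t\|m_*\|_2^2\le\|F\|\le1$ bounds $t$. Take $t_c$ to be the supremum of all such $t$, or $0$ if there are none.
\end{proof}

The next proof uses the following known result. A GOE matrix is normalized here to have off-diagonal variance $1/N$.

\begin{fact}
Fix $t>0$. Let $Z_N$ be deterministic symmetric matrices with bounded norms, and let $z_N$ minimize
\[
g_N(z)=z+tN^{-1}\tr(z-Z_N)^{-1}
\]
over $z>\lambda_1(Z_N)$. If $\liminf(z_N-\lambda_1(Z_N))>0$, then
\[
\big(t^2g_N''(z_N)/2\big)^{-1/3}N^{2/3}\big(\lambda_1(Z_N+\sqrt t\,{\rm GOE})-g_N(z_N)\big)\Rightarrow TW_1\,.
\]
\end{fact}

This is a special case of \cite[Theorem 2.11 of the arXiv version]{AEKS}; see also \cite{LS15}. Indeed, the density considered there is the free convolution of a semicircle law of variance $t$ with the spectral distribution of $Z_N$, each atom of the latter being smeared into a semicircle law of variance $t/N$. The smearing changes $g_N$ by $O(1/N)$ in a complex neighborhood of $z_N$. The subordination function inverts $g_N$ (\cite{Biane}), and $z_N$ is a non-degenerate critical point away from the spectrum of $Z_N$. So the edge is regular, and the boundedness assumption (G) of \cite{AEKS} holds.

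\begin{proof}[Proof of Theorem \ref{t2}]
(a) Let $t=\frac12\inf s$. The kernel $\tilde s=s-t$ satisfies the assumption; its objects are marked by a tilde. Then $H$ has the law of $\tilde H+\sqrt t\,{\rm GOE}$, with independent summands. The function $u_*$ solves \eqref{setup.eq2} for $\tilde s$ at $z_0=\lambda_*-t\int m_*$. The operator $m_*\tilde Sm_*$ is compact, and its kernel is positive and strictly smaller than that of $F$, so its norm is less than $1$. Since $u_*(0)>0$, Lemma \ref{l2} gives $z_0>\tilde\lambda_*$ and $\tilde u_{z_0}=u_*$. For any $z>\tilde\lambda_*$, the function $\tilde u_z$ solves \eqref{setup.eq2} for $s$ at $g(z)=z+t\int\tilde m_z$. Thus
\[
g(z)\ge\lambda_*=g(z_0)\,,\qquad z>\tilde\lambda_*\,.
\]

Define $g_N$ with $Z_N=\tilde H$. By \eqref{eq.iso} and symmetry, $\|\tilde H\|<(\tilde\lambda_*+z_0)/2$ with probability tending to $1$. On this event $g_N$ is analytic and uniformly bounded in a fixed complex neighborhood of $z_0$, and $g_N''\asymp1$ on its real part. With $\eta=N^{-9/20}$, Lemma \ref{l8} gives
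\[
g_N(z_0)=\lambda_*+O_p(\eta^2)\,,\qquad g_N(z_0\pm\eta)\ge\lambda_*-O_p(\eta^2)\,.
\]
Hence $g_N'(z_0)=O_p(\eta)$. By convexity,
\[
z_N=z_0+O_p(\eta)\,,\qquad g_N(z_N)=\lambda_*+O_p(N^{-9/10})\,.
\]
Lemma \ref{l8} and Vitali's theorem give $g_N''(z_N)\prob g''(z_0)>0$. Applying the Fact conditionally on $\tilde H$ proves (a), with $\sigma=(t^2g''(z_0)/2)^{1/3}$.

(b) We first show that $N^\nu(\lambda_1(H)-\lambda_*)$ is tight. By Lemma \ref{l5}(a), there is $A>1$ with $u_{\lambda_*+A\eta}(0)\ge4u_{\lambda_*+\eta}(0)$ for all small $\eta$. For a large fixed $\zeta$, put $\lambda=\lambda_*+\zeta N^{-\nu}$ and $\lambda'=\lambda_*+A\zeta N^{-\nu}$. By \eqref{eq.iso}, with probability at least $1-C\zeta^{-c}$ we have $\lambda_1(H)<\lambda$ and
\[
2\le\frac{e^\top(\lambda-H)^{-1}e}{e^\top(\lambda'-H)^{-1}e}\le\frac{\lambda'-\lambda_1(H)}{\lambda-\lambda_1(H)}\,.
\]
Then $\lambda_1(H)\ge2\lambda-\lambda'\ge\lambda_*-A\zeta N^{-\nu}$, which proves tightness.

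Now fix any $\zeta\in\bbr$, and let $\lambda=\lambda_*+\sigma\zeta N^{-\nu}$ with $\sigma$ from Lemma \ref{l4}. Take $u$ and $V$ from Lemma \ref{l5}(b). They satisfy \eqref{eq.hyp} with $c_0$ independent of $K$. Put $Y=T(V)\succeq0$ and
\[
p_t(\kappa)=P\big(Q_t-H_t\succ\kappa^{-1}Y\big)\,,\qquad t=1,2\,.
\]
Since $Q_2=\lambda+Y$, we have $p_2(1)=P(\lambda_1(H)<\lambda)$. On $\{\tau=2\}$, the event defining $p_t(\kappa)$ is $\{\|Y^{1/2}G_tY^{1/2}\|<\kappa\}$. By \eqref{l6.eq1}, $\tr(YG_0)=N\int Vm^{(N)}\le CK$. Hence \eqref{l7.eq2} and Markov's inequality show that for $0<\eta<1/2$, the number $p_1(1)$ lies between $p_2(1-\eta)$ and $p_2(1+\eta)$, up to an error $C(K^{-c}+KL^{-c}/\eta)$. By \eqref{eq.CM} and Lemma \ref{l9}, $|p_2(1\pm\eta)-p_2(1)|\le CK^2\eta$. Take $\eta=K^{-3}$. For all sufficiently large $L$, depending on $K$, we get
\[
\limsup_{N\to\infty}\big|P(\lambda_1(H)<\lambda_*+\sigma\zeta N^{-\nu})-p_1(1)\big|\le CK^{-c}\,.
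\]
By Lemma \ref{l10}, $p_1(1)$ converges as $N\to\infty$. As $K$ is arbitrarily large, $P(\lambda_1(H)<\lambda_*+\sigma\zeta N^{-\nu})$ converges too. For two anomalous kernels with the same $\gamma$, the same $b$, $K$ and $L$ can be used, so the limits agree. Together with tightness, this proves the convergence in law.

For $\vartheta\ge0$ and $\lambda>\lambda_1(H)$, the secular equation of a rank one perturbation gives
\begin{equation}\label{t2.eq2}
\lambda_1(H+\vartheta ee^\top)>\lambda\quad\text{if and only if}\quad\vartheta\,e^\top(\lambda-H)^{-1}e>1\,.
\end{equation}
Take $\lambda=\lambda_*+\sigma\zeta N^{-\nu}$ with $\zeta$ large, and $\vartheta=2u_\lambda(0)\le C\zeta^{a/\nu}N^{-a}$. By \eqref{eq.iso}, $P(\lambda_1(H+\vartheta ee^\top)>\lambda)\ge1/2$. By \eqref{eq.CM} and Lemma \ref{l9},
\[
P(\lambda_1(H)>\lambda)\ge\tfrac14\exp(-C\zeta^{2a/\nu})\,.
\]
Letting $N\to\infty$ and enlarging $C$ gives \eqref{t2.eq1}.
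\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Observe that $N^{-1/2}A_N=H+\vartheta_Nee^\top$. For (a), fix $\lambda>\lambda_*$. By \eqref{eq.iso} and \eqref{t2.eq2}, the probability that $N^{-1/2}\lambda_1(A_N)>\lambda$ tends to $1$ if $u_\lambda(0)<\vartheta$, and to $0$ if $u_\lambda(0)>\vartheta$. The function $\lambda\mapsto u_\lambda(0)$ increases strictly from $u_*(0)$ to $\infty$, and $N^{-1/2}\lambda_1(A_N)\ge\lambda_1(H)\prob\lambda_*$ by Theorem \ref{t2}. This proves (a).

For (b), take $\lambda=\lambda_*+A\vartheta_N^{\nu/a}$ with a fixed $A>0$. Then \eqref{eq.iso} holds with $K=A^{1/\nu}N\vartheta_N^{1/a}\to\infty$, and $u_\lambda(0)\asymp A^{a/\nu}\vartheta_N$ by Lemma \ref{l5}(a). Apply \eqref{t2.eq2} once with a small and once with a large $A$.

Finally, by \eqref{eq.CM} and Lemma \ref{l9}, the distance in (c) is at most $C\vartheta_NN^a=2C\theta_NN^{\gamma/2}$.
\end{proof}

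\begin{remark}
Two boundary cases are not decided here: the exponent $\gamma=\gamma_c$, unless $s$ is regular, and the value $t=t_c$ in Theorem \ref{t1}(c). The law of $\Xi_\gamma$ is obtained as a limit of the continuum problems of Lemma \ref{l10}, and we have no closed formula for it. Since $\nu\uparrow1/2$ as $\gamma\uparrow\gamma_c$, the fluctuation exponent of the pure power kernel jumps from $1/2$ to $2/3$ at the transition.
\end{remark}

\begin{thebibliography}{99}
\bibitem{AC} A. Adhikari and Z. Che. Edge universality of correlated Gaussians. \emph{Electron. J. Probab.} 24, no. 44, 2019.
\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger. Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.} 261, 2019. arXiv:1506.05095.
\bibitem{AEKS} J. Alt, L. Erd\H{o}s, T. Kr\"uger and D. Schr\"oder. Correlated random matrices: band rigidity and edge universality. \emph{Ann. Probab.} 48, 2020. arXiv:1804.07744.
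\bibitem{BBP} J. Baik, G. Ben Arous and S. P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Ann. Probab.} 33, 2005.
\bibitem{BanMP} D. Banerjee, S. S. Mukherjee and D. Pal. Edge spectra of Gaussian random symmetric matrices with correlated entries. arXiv:2409.11381, 2024.
\bibitem{BMP} M. Banna, F. Merlev\`ede and M. Peligrad. On the limiting spectral distribution for a large class of symmetric random matrices with correlated entries. \emph{Stochastic Process. Appl.} 125, 2015.
\bibitem{Biane} P. Biane. On the free convolution with a semi-circular distribution. \emph{Indiana Univ. Math. J.} 46, 1997.
\bibitem{BV} H. Brezis and J. L. V\'azquez. Blow-up solutions of some nonlinear elliptic problems. \emph{Rev. Mat. Univ. Complut. Madrid} 10, 1997.
\bibitem{CHP} A. Chakrabarty, R. S. Hazra and M. Podder. Largest eigenvalue of positive mean Gaussian matrices. arXiv:2409.05858, 2024.
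\bibitem{CHS} A. Chakrabarty, R. S. Hazra and D. Sarkar. From random matrices to long range dependence. \emph{Random Matrices Theory Appl.} 5, 1650008, 2016.
\bibitem{CES} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder. Mesoscopic central limit theorem for non-Hermitian random matrices. \emph{Probab. Theory Related Fields} 188, 2024.
\bibitem{FK} Z. F\"uredi and J. Koml\'os. The eigenvalues of random symmetric matrices. \emph{Combinatorica} 1, 1981.
\bibitem{HK} M. Hisakado and T. Kaneko. Bulk phase transition and edge behavior in temporally correlated random matrices. arXiv:2608.23944, 2026.
\bibitem{JL} D. D. Joseph and T. S. Lundgren. Quasilinear Dirichlet problems driven by positive sources. \emph{Arch. Rational Mech. Anal.} 49, 1973.
\bibitem{LS15} J. O. Lee and K. Schnelli. Edge universality for deformed Wigner matrices. \emph{Rev. Math. Phys.} 27, 2015. arXiv:1407.8015.
\bibitem{LS16} J. O. Lee and K. Schnelli. Extremal eigenvalues and eigenvectors of deformed Wigner matrices. \emph{Probab. Theory Related Fields} 164, 2016.
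\bibitem{Lehner} F. Lehner. Computing norms of free operators with matrix coefficients. \emph{Amer. J. Math.} 121, 1999.
\bibitem{SM} A. A. Saberi and R. Moessner. Long-range correlated random matrices. arXiv:2604.22447, 2026.
\bibitem{vSW} P. von Soosten and S. Warzel. Random characteristics for Wigner matrices. \emph{Electron. Commun. Probab.} 24, 2019.
\bibitem{YY} H.-T. Yau and J. Yin. Delocalization of one-dimensional random band matrices. arXiv:2501.01718, 2025.
\end{thebibliography}
\end{document}
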